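# Bounded Palais–Smale sequences for an open set of parameters of full measure in smooth Fredholm problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotonicity trick produces bounded Palais–Smale sequences for almost every value of a parameter. We prove that it does so for an *open* set of full measure, and that existence persists under small Lipschitz perturbations. The result covers $C^\infty$ Fredholm minimax problems which satisfy the Jeanjean–Toland condition and whose bounded Palais–Smale sequences are precompact or split into finitely many critical points. It rests on an alternative valid for non-differentiable functionals: for almost every parameter, either the minimax level is stable, or it carries Palais–Smale sequences at every large distance from the origin. Planar examples show that openness fails for locally Lipschitz families, and that in smooth families existence can fail on any compact null set. As an application, subcritical elliptic equations that are smooth in the unknown have positive solutions for an open set of parameters of full measure in the mountain pass range, without the Ambrosetti–Rabinowitz condition.

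*Keywords:* Monotonicity trick; Bounded Palais–Smale sequences; Non-smooth functions; Morse–Sard theorem; Stability of critical points

## 1. Introduction

A minimax principle such as the Mountain Pass Theorem [1] yields a Palais–Smale sequence, and often the hardest task is to keep that sequence bounded. Struwe [2] discovered that, if the functional depends monotonically on a real parameter $\lambda$, a bound is available wherever the minimax level $c_\lambda$ is differentiable. Jeanjean [3] made this an abstract theorem. Jeanjean and Toland [4] dispensed with monotonicity by means of the Denjoy–Young–Saks theorem (see also [5]). Candito, Livrea and Motreanu [6], whose paper is our starting point, treated sums of a locally Lipschitz term and a convex term, both at the mountain pass level and at the infimum. Further non-smooth versions are given in [7,8], and Morse index information is added in [9].

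These theorems give a bounded Palais–Smale sequence (briefly BPS) for almost every $\lambda$. A set of full measure, however, can be meager. They therefore leave open whether the exceptional parameters can be dense, and whether the solutions found survive an arbitrarily small change of the data. For the analogous problem about energy levels of Hamiltonian systems, see Ginzburg [10].

Two cases are easy. If the pairs (solution, parameter) form a regular zero set of a Fredholm map, then the solutions are nondegenerate for almost every $\lambda$, by [11]. If the problem is Fredholm and real analytic, the solvable parameters form a countable union of points and intervals. Neither argument applies to a general $C^\infty$ problem, where the solution set can be an arbitrary closed set, and the second gives no stability.

The purpose of this paper is to answer both questions without nondegeneracy or analyticity. Let $X$ be a real Banach space, $B_r$ its closed ball of radius $r$ about $0$, and $\Lambda$ an open interval. For $k:X\to\mathbf R$ put
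$$\|k\|_r:=\sup_{B_r}|k|+\operatorname{Lip}(k|_{B_r}).$$
Our structure hypothesis is the following.

$(H_f)$ *$f(x,\lambda)=\Phi(x,\lambda)+\psi(x)$ on $X\times\Lambda$, where $\psi:X\to\mathbf R\cup\{+\infty\}$ is convex, proper and lower semicontinuous, each $\Phi(\cdot,\lambda)$ is Lipschitz on bounded sets, and $\lambda\mapsto\Phi(\cdot,\lambda)$ is differentiable with respect to every $\|\cdot\|_r$.*

Assume also a minimax geometry and the boundedness condition of [4]. Theorem 3.3 states that, for almost every $\lambda$, either all small Lipschitz perturbations of $f(\cdot,\lambda)$ have a BPS at a level near $c_\lambda$, or $f(\cdot,\lambda)$ has a BPS at level $c_\lambda$ near every large sphere. When BPS are precompact, the second case means that there is an unbounded connected set of critical points at that level.

Theorem 4.3, our main result, excludes the second case almost everywhere for smooth Fredholm problems whose BPS converge or split into finitely many critical points. Thus *the exceptional parameters lie in a closed null set*. Example 4.1 shows that this conclusion is optimal, and that it is false for locally Lipschitz families. Section 5 applies it to elliptic equations on bounded domains and to periodic equations on $\mathbf R^N$.

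The key observation is that, outside a set of parameters of Hausdorff dimension zero, the value of $f$ at a critical point determines the value of $\partial_\lambda f$ there. As $\partial_\lambda f$ controls the norm, the critical points of a given level are enclosed by a shell on which the slope is bounded below. The monotonicity trick supplies almost optimal maps whose highest part lies inside the shell, and a descent flow cannot afford to cross it.

Several tools are borrowed. The almost optimal maps come from [2–4]; see also the localization of paths in [12]. Confining a flow by a shell is familiar from variational gluing and singular perturbation [13,14]. The passage to the epigraph in Section 2 follows an idea of [15], and the finite-dimensional reduction in Section 4 is that of [11].

## 2. A deformation result

In this section there is no parameter: $f=\Phi+\psi$, with $\Phi$ Lipschitz on bounded sets and $\psi$ as in $(H_f)$. We write $\Phi^0(x;v)$ for Clarke's directional derivative, which is sublinear in $v$ and jointly upper semicontinuous [16]. When $\psi(x)<+\infty$, the slope of $f$ at $x$ is
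$$m_f(x):=\sup_{y\ne x}\frac{[\psi(x)-\psi(y)-\Phi^0(x;y-x)]^+}{\|y-x\|}.$$
For $C^1$ functionals it equals $\|f'(x)\|$. A point is *critical* if $m_f(x)=0$. A *Palais–Smale sequence at level $c$* satisfies $f(x_n)\to c$ and $m_f(x_n)\to0$, which is the notion used in [6].

If such a sequence converges to $x$, the choice $y=x$ and lower semicontinuity give $\psi(x_n)\to\psi(x)$. Hence $x$ is critical and $f(x)=c$. Moreover, if $k$ is $\delta$-Lipschitz near $x$, then
$$m_{f+k}(x)\ge m_f(x)-\delta. \tag{1}$$

Endow $X\times\mathbf R$ with the norm $|(x,t)|=\|x\|+|t|$ and set
$$Z:=\{(x,t):t\ge\psi(x)\},\qquad F(x,t):=\Phi(x)+t.$$
The set $Z$ is closed and convex, and $F(x,t)\ge f(x)$ on $Z$. For $A\subseteq X$ we write $d_A(x,t)=d_A(x):=\operatorname{dist}(x,A)$.

**Lemma 2.1.** *Let $A\subset X$ be nonempty and bounded, let $0<s_1<s_2$, and let $L$ be a Lipschitz constant of $\Phi$ on $\{d_A\le s_2+1\}$. Let $a<a'<b$ and $0<\omega\le\kappa\le1$ satisfy*
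$$(L+2)(b-a)\le\kappa(s_2-s_1). \tag{2}$$
*Assume that, whenever $a\le f(x)\le b$,*
$$m_f(x)>\omega\ \text{ if } d_A(x)\le s_2,\qquad m_f(x)>\kappa\ \text{ if } s_1\le d_A(x)\le s_2. \tag{3}$$
*Then there is a continuous map $\chi:Z\to Z$ such that:*

(a) *$\chi(z)=z$ if $F(z)\le a$;*

(b) *$F(\chi(z))\le F(z)$ for every $z\in Z$;*

(c) *$F(\chi(z))\le a'$ if $F(z)\le b$ and $d_A(z)\le s_1$.*

**Proof.** Consider the closed set
$$S:=\{z\in Z:\ d_A(z)\le s_2,\ a'\le F(z)\le b\}.$$
For $z=(x,t)\in S$, let $\nu_z=\kappa$ if $d_A(z)\ge s_1$, and $\nu_z=\omega$ otherwise. We claim that some $z'\in Z$ satisfies
$$F^0(z;z'-z)<-\frac{\nu_z}{L+2}\,|z'-z|. \tag{4}$$
If $t>\psi(x)$, take $z'=(x,\psi(x))$, for which the left side equals $-|z'-z|$. If $t=\psi(x)$, then (3) gives $y\neq x$ with
$$p:=\psi(x)-\psi(y)-\Phi^0(x;y-x)>\nu_z\|y-x\|.$$
For $z'=(y,\psi(y))$ we have $F^0(z;z'-z)=-p$ and
$$|z'-z|\le(1+L)\|y-x\|+p<(L+2)p/\nu_z.$$
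This proves (4).

By upper semicontinuity, (4) remains true, with the same $z'$ and $\nu_z$, when $z$ is replaced by any point of an open neighborhood $U_z\subset X\times\mathbf R$. In particular $z'\notin U_z$. We may require that $F>a$ on $U_z$, and that $d_A<s_1$ on $U_z$ whenever $d_A(z)<s_1$.

Take a locally finite, locally Lipschitz partition of unity subordinate to the cover formed by the sets $U_z$ and the complement of $S$. Let $\pi_i$, $i\in I$, be its members assigned to sets $U_{z_i}$, and define
$$W(w):=\sum_{i\in I}\pi_i(w)\frac{z_i'-w}{|z_i'-w|}.$$
This field is locally Lipschitz, satisfies $|W|\le1$, and vanishes where $F\le a$. By sublinearity, $F^0(w;W(w))\le0$ everywhere, and
$$F^0(w;W(w))\le-\frac{\omega}{L+2}\ \text{ on }S,\qquad F^0(w;W(w))\le-\frac{\kappa}{L+2}\ \text{ on }S\cap\{d_A\ge s_1\}. \tag{5}$$

Let $\eta$ be the global flow of $W$. If $w\in Z$ and $\tau\ge0$ is small, then $w+\tau W(w)$ is a convex combination of points of $Z$. Thus $W$ is subtangent to the closed set $Z$, which is therefore positively invariant [17]. Along an orbit, $F$ is locally Lipschitz and its derivative is at most $F^0(\eta;W(\eta))$ almost everywhere. Put
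$$T:=(L+2)(b-a')/\omega,\qquad \chi:=\eta(T,\cdot)|_Z.$$
Properties (a) and (b) follow.

Suppose that (c) fails at $z$. Then $a'<F\le b$ along the orbit of $z$ up to time $T$. If $d_A$ reached $s_2$ during this time, the orbit would first spend a time at least $s_2-s_1$ in $S\cap\{d_A\ge s_1\}$. By (5) and (2), $F$ would drop by at least $b-a$, which is impossible. So the orbit stays in $S$, and (5) gives $F(\chi(z))\le b-T\omega/(L+2)=a'$, a contradiction. $\square$

## 3. Main result for non-differentiable functionals

Let $f$ satisfy $(H_f)$. Let $Q$ be the closed unit ball of $\mathbf R^\ell$, $\ell\ge0$, and let $\gamma_0:\partial Q\to X$ be continuous. Set
$$\Gamma:=\{\gamma\in C^0(Q,X):\gamma|_{\partial Q}=\gamma_0\},$$
$$c_\lambda:=\inf_{\gamma\in\Gamma}\sup_{q\in Q}f(\gamma(q),\lambda),\qquad \beta_\lambda:=\sup_{q\in\partial Q}f(\gamma_0(q),\lambda).$$
The case $\ell=1$ is the mountain pass, and larger $\ell$ covers saddle point and linking geometries. For $\ell=0$ we have $\partial Q=\emptyset$ and $\beta_\lambda=-\infty$, and $c_\lambda$ is the infimum of $f(\cdot,\lambda)$. We assume:

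$(i_1)$ *$\beta_\lambda<c_\lambda<+\infty$ for every $\lambda\in\Lambda$.*

$(i_2)$ *If $\lambda_n\uparrow\lambda\in\Lambda$ and the three sequences*
$$-f(x_n,\lambda),\qquad f(x_n,\lambda_n),\qquad \frac{\Phi(x_n,\lambda_n)-\Phi(x_n,\lambda)}{\lambda-\lambda_n}$$
*are bounded above, then $\{x_n\}$ is bounded.*

Condition $(i_2)$ is the boundedness hypothesis of [4]. It holds if $f=I-\lambda J$ with $I$ coercive and $\Lambda\subseteq\,]0,+\infty[$, whatever the sign of $J$. As in [4,6], let
$$D:=\Big\{\lambda\in\Lambda:\ \liminf_{\mu\to\lambda^-}\frac{c_\mu-c_\lambda}{\lambda-\mu}<+\infty\Big\}.$$

**Lemma 3.1.** *Under $(i_1)$, the set $\Lambda\setminus D$ is null.*

**Proof.** On this set the left derivative of $\lambda\mapsto c_\lambda$ is $-\infty$. For any real function this happens only on a null set [18, Chapter IX]. $\square$

**Proposition 3.2.** *Assume $(H_f)$, $(i_1)$, $(i_2)$, and let $\lambda\in D$. There is $\rho>0$ such that, for every $\varepsilon>0$, one can find $\gamma\in\Gamma$ and $\delta\in\,]0,\varepsilon/4]$ with*
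$$f(\gamma(q),\lambda)\le c_\lambda+\varepsilon/2\quad\text{for all }q\in Q, \tag{6}$$
$$f(\gamma(q),\lambda)\le c_\lambda-4\delta\quad\text{if }\|\gamma(q)\|>\rho\text{ or }|q|>1/2. \tag{7}$$

**Proof.** Choose $M>0$ and $\lambda_n\uparrow\lambda$ such that $c_{\lambda_n}<c_\lambda+Mh_n$, where $h_n=\lambda-\lambda_n$. Pick $\gamma_n\in\Gamma$ with $f(\gamma_n(\cdot),\lambda_n)\le c_\lambda+Mh_n$. After a reparametrization that leaves the image unchanged, $\gamma_n(q)=\gamma_0(q/|q|)$ for $|q|\ge1/2$.

The sets
$$T_n:=\{x\in\gamma_n(Q):f(x,\lambda)>c_\lambda-h_n\}$$
are nonempty and bounded, and $\Phi(x,\lambda_n)-\Phi(x,\lambda)\le(M+1)h_n$ on $T_n$. Applying $(i_2)$ to points of $T_n$ of almost maximal norm, we see that all $T_n$ lie in one ball $B_\rho$. Hence, on $T_n$,
$$f(x,\lambda)\le c_\lambda+Mh_n+\|\Phi(\cdot,\lambda)-\Phi(\cdot,\lambda_n)\|_\rho=c_\lambda+o(1).$$
Take $\gamma=\gamma_n$ with $n$ large, and $4\delta=\min\{\varepsilon,h_n,c_\lambda-\beta_\lambda\}$. $\square$

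By a *perturbation* we mean a function $k:X\to\mathbf R$ that is Lipschitz on bounded sets. We call $c$ a *stable level* of $f(\cdot,\lambda)$ if there is $r>0$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, for each perturbation with $\|k\|_r\le\delta$, the functional $f(\cdot,\lambda)+k$ has a Palais–Smale sequence in $B_r$ at a level in $[c-\varepsilon,c+\varepsilon]$. No smallness is required of $k$ outside $B_r$.

**Theorem 3.3.** *Assume $(H_f)$, $(i_1)$ and $(i_2)$. For every $\lambda\in D$, at least one of the following holds:*

$(j_1)$ *$c_\lambda$ is a stable level of $f(\cdot,\lambda)$;*

$(j_2)$ *there is $\rho>0$ such that, for every bounded $A\supseteq B_\rho$ and every $s>0$, the functional $f(\cdot,\lambda)$ has a Palais–Smale sequence at level $c_\lambda$ with $d_A(x_n)\to s$.*

*If every BPS of $f(\cdot,\lambda)$ at level $c_\lambda$ is precompact, then $(j_2)$ implies that the critical set at that level has an unbounded connected component.*

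**Proof.** We omit $\lambda$ from the notation. Suppose that $(j_2)$ fails for the number $\rho$ of Proposition 3.2, and let $A$ and $s$ witness the failure. Then there is $0<\kappa<\min\{1,s\}$ such that
$$m_f(x)>2\kappa\quad\text{whenever } |d_A(x)-s|\le\kappa\text{ and }|f(x)-c|\le2\kappa. \tag{8}$$
Put $s_1=s-\kappa$ and $s_2=s+\kappa$. Choose $r$ with $\{d_A\le s_2+1\}\subseteq B_r$, and let $L=\|\Phi\|_r+1$. To prove $(j_1)$ it suffices to consider $0<\varepsilon\le\kappa^2/(L+2)$. Let $\gamma$ and $\delta$ be given by Proposition 3.2.

We first lift $\gamma$ to $Z$. The closed set
$$C:=\partial Q\cup\{q:d_A(\gamma(q))\ge s_1\}$$
is contained in the relatively open set $O\subseteq Q$ described in (7). Choose a continuous function $e:Q\to[c-4\delta,c+\varepsilon/2]$ equal to $c-4\delta$ on $C$ and to $c+\varepsilon/2$ outside $O$. By (6) and (7), $e\ge f\circ\gamma$. Therefore
$$\zeta(q):=\big(\gamma(q),\,e(q)-\Phi(\gamma(q))\big)$$
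is a continuous map into $Z$, and $F\circ\zeta=e$.

Let $\|k\|_r\le\delta$. The sequence we seek will lie in $\{d_A\le s_2\}$, so we may change $k$ outside $B_r$. By Lipschitz extension and truncation, we arrange that $k$ is $\delta$-Lipschitz and $|k|\le\delta$ on all of $X$. Set
$$a=c-3\delta,\qquad a'=c-2\delta,\qquad b=c+\varepsilon.$$
Suppose that $f+k$ has no Palais–Smale sequence in $\{d_A\le s_2\}$ at a level in $[a,b]$. Then $f+k$ satisfies the first condition in (3) for some $\omega\in\,]0,\kappa]$. It satisfies the second by (1) and (8), since $a\le f+k\le b$ implies $|f-c|\le\varepsilon+\delta\le2\kappa$. Also,
$$(L+2)(b-a)\le2(L+2)\varepsilon\le2\kappa^2=\kappa(s_2-s_1).$$
Thus Lemma 2.1, applied to $(\Phi+k)+\psi$, provides a map $\chi$.

For $q\in C$ we have $(F+k)(\zeta(q))\le a$, so $\chi$ fixes $\zeta(q)$. For $q\notin C$ we have $d_A(\zeta(q))<s_1$ and $(F+k)(\zeta(q))\le b$, so (c) applies. In both cases
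$$F(\chi(\zeta(q)))\le a'+\delta=c-\delta.$$
The $X$-component of $\chi\circ\zeta$ is therefore an element of $\Gamma$ on which $f\le c-\delta$. This contradicts the definition of $c$ and proves $(j_1)$.

For the last assertion, let $K$ be the critical set at level $c$. Its intersections with closed balls are compact. Suppose that all its components are bounded. In a locally compact Hausdorff space, every compact component has a compact open neighborhood. Hence $K\cap B_\rho$ is contained in a compact, relatively open set $K_1\subseteq K$.

The closed bounded set $A=B_\rho\cup K_1$ is then at positive distance from $K\setminus K_1$. So, for small $s>0$, no point of $K$ satisfies $d_A=s$. By precompactness, this is incompatible with $(j_2)$. $\square$

**Remark 3.1.** Each alternative yields a BPS at level $c_\lambda$; for $(j_1)$, take $k=0$ and use a diagonal argument. So Theorem 3.3 strengthens the conclusions of [6, Theorems 3.3 and 4.3]. Our assumptions on $\Phi$ are stronger than those of [6]. On the other hand, $X$ need not be reflexive and the domain of $\psi$ may have empty interior.

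**Example 3.1.** Let $\Omega\subset\mathbf R^N$ be bounded and open, and let $\psi$ be the indicator of a nonempty closed convex subset of $H^1_0(\Omega)$. Let $g$ be a Borel function with $|g(x,t)|\le C(1+|t|^{p-1})$, where $2<p<2^*$. For $\lambda>0$ put
$$\Phi(u,\lambda)=\frac12\int_\Omega|\nabla u|^2\,dx-\lambda\int_\Omega\int_0^{u(x)} g(x,t)\,dt\,dx.$$
Then $(H_f)$ and $(i_2)$ hold. Testing a BPS against its weak limit $u$ gives $\limsup\|u_n\|\le\|u\|$, so BPS are precompact. If $(i_1)$ holds, we conclude the following for almost every $\lambda$: the associated variational–hemivariational inequality either has solutions of energy close to $c_\lambda$ for all nearby parameters, or has an unbounded connected set of solutions of energy $c_\lambda$.

## 4. Main result for smooth Fredholm problems

We now exclude $(j_2)$. Call a subset of $\Lambda\times\mathbf R^2$ *smoothly generated* if it is contained in a countable union of sets
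$$\big\{\big(\lambda,\varphi(\xi,\lambda),\partial_\lambda\varphi(\xi,\lambda)\big):\ \partial_\xi\varphi(\xi,\lambda)=0\big\}, \tag{9}$$
where each $\varphi$ is a $C^\infty$ function on an open subset of some $\mathbf R^m\times\Lambda$, $m\ge0$.

Let $\mathcal L_f$ be the set of triples $(\lambda,c,\sigma)$ such that $f(\cdot,\lambda)$ has a BPS $\{x_n\}$ at level $c$ with $\partial_\lambda\Phi(x_n,\lambda)\to\sigma$. Our last hypothesis is:

$(i_3)$ *$\mathcal L_f$ is smoothly generated.*

Proposition 4.4 and Remark 4.1 below verify it for smooth Fredholm problems.

**Lemma 4.1.** *If $\mathcal L$ is smoothly generated, there is a set $\mathcal N\subset\Lambda$ of Hausdorff dimension zero such that*
$$\lambda\notin\mathcal N,\quad(\lambda,c,\sigma)\in\mathcal L,\quad(\lambda,c,\tilde\sigma)\in\mathcal L\quad\Longrightarrow\quad\sigma=\tilde\sigma.$$

**Proof.** Take two of the generating functions, possibly equal, and put
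$$\Delta(\xi,\tilde\xi,\lambda):=\varphi(\xi,\lambda)-\tilde\varphi(\tilde\xi,\lambda).$$
The set $\Sigma=\{\Delta=0,\ \partial_\lambda\Delta\ne0\}$ is a finite-dimensional $C^\infty$ manifold, locally a graph $\lambda=l(\xi,\tilde\xi)$.

Suppose that $\varphi$ and $\tilde\varphi$ generate $(\lambda,c,\sigma)$ and $(\lambda,c,\tilde\sigma)$ with $\sigma\ne\tilde\sigma$. This gives a point of $\Sigma$ at which $\partial_\xi\Delta$ and $\partial_{\tilde\xi}\Delta$ vanish, and hence $dl=0$. So $\lambda$ is a critical value of the projection $\Sigma\to\Lambda$. The critical values of a real $C^\infty$ function form a set of Hausdorff dimension zero [19, 3.4.3]. Let $\mathcal N$ be the union of these countably many sets. $\square$

**Proposition 4.2.** *Assume $(H_f)$, $(i_2)$ and $(i_3)$, and let $\mathcal N$ correspond to $\mathcal L_f$. For every $\lambda\in\Lambda\setminus\mathcal N$ and $c\in\mathbf R$ there is $R>0$ such that every BPS of $f(\cdot,\lambda)$ at level $c$ satisfies $\limsup\|x_n\|\le R$.*

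**Proof.** By $(H_f)$, $\partial_\lambda\Phi(\cdot,\lambda)$ is bounded on bounded sets. By Lemma 4.1, it therefore converges to one and the same number $\sigma$ along all BPS at level $c$. If the assertion were false, we could select from such sequences points $y_j$ with
$$\|y_j\|\ge j,\qquad|f(y_j,\lambda)-c|\le1,\qquad|\partial_\lambda\Phi(y_j,\lambda)-\sigma|<1.$$
Choose $\lambda_j\uparrow\lambda$ so close to $\lambda$ that
$$\frac{\Phi(y_j,\lambda_j)-\Phi(y_j,\lambda)}{\lambda-\lambda_j}\le|\sigma|+1.$$
Then $f(y_j,\lambda_j)$ is bounded above too. So $(i_2)$ forces $\{y_j\}$ to be bounded, a contradiction. $\square$

**Theorem 4.3.** *Assume $(H_f)$ and $(i_1)$–$(i_3)$. Then:*

$(j_1')$ *$c_\lambda$ is a stable level of $f(\cdot,\lambda)$ for every $\lambda\in D\setminus\mathcal N$, and hence for almost every $\lambda$;*

$(j_2')$ *there is an open set $\Lambda_0\subseteq\Lambda$ of full measure such that, for every $\mu\in\Lambda_0$, the functional $f(\cdot,\mu)$ has a BPS at a level greater than $\beta_\mu$. More precisely, there are $r,\delta>0$ and $\alpha>\beta_\mu$ such that $f(\cdot,\mu)+k$ has a Palais–Smale sequence in $B_r$, at a level at least $\alpha$, for every perturbation with $\|k\|_r\le\delta$.*

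**Proof.** Let $\lambda\in D\setminus\mathcal N$. With $A=B_\rho$, alternative $(j_2)$ would give BPS at level $c_\lambda$ whose norms tend to $\rho+s$, for every $s>0$. Proposition 4.2 rules this out, so Theorem 3.3 gives $(j_1')$.

Let $\Lambda_0$ be the set of all $\mu$ for which $r,\delta,\alpha$ as in $(j_2')$ exist. It contains $D\setminus\mathcal N$, by $(j_1')$ and $(i_1)$. If $\mu\in\Lambda_0$ and $\mu'$ is close to $\mu$, then
$$\|\Phi(\cdot,\mu')-\Phi(\cdot,\mu)\|_r\le\delta/2\quad\text{and}\quad\beta_{\mu'}<\alpha,$$
the latter because $\gamma_0(\partial Q)$ is bounded. Thus $r,\delta/2,\alpha$ serve for $\mu'$, and $\Lambda_0$ is open. $\square$

We do not assert that the level in $(j_2')$ equals $c_\mu$ at every point of $\Lambda_0$.

The next result makes $(i_3)$ easy to check. It requires smoothness only on an auxiliary space, such as a space of regular functions containing the solutions.

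**Proposition 4.4.** *Let $Y,Y_1$ be Banach spaces, with $Y$ separable, and let $\phi:Y\times\Lambda\to\mathbf R$ and $\mathcal E:Y\times\Lambda\to Y_1$ be $C^\infty$. Suppose that, at each zero of $\mathcal E$, the operator $\partial_y\mathcal E$ is Fredholm and $\partial_y\phi=0$. Then the triples*
$$\Big(\lambda,\ \sum_{i=1}^n\phi(y_i,\lambda),\ \sum_{i=1}^n\partial_\lambda\phi(y_i,\lambda)\Big),\qquad n\ge0,\quad\mathcal E(y_i,\lambda)=0, \tag{10}$$
*form a smoothly generated set.*

**Proof.** At a zero of $\mathcal E$, let $P$ be a bounded projection onto the range of $\partial_y\mathcal E$. By the implicit function theorem, the nearby solutions of $P\mathcal E=0$ form a $C^\infty$ family $(y(\xi,\lambda),\lambda)$, with $\xi$ in an open subset of the finite-dimensional kernel. This family contains all nearby zeros of $\mathcal E$.

Put $\varphi(\xi,\lambda)=\phi(y(\xi,\lambda),\lambda)$. At those zeros the chain rule gives $\partial_\xi\varphi=0$ and $\partial_\lambda\varphi=\partial_\lambda\phi$. By separability, countably many such families cover $\mathcal E^{-1}(0)$. The finite sums $\varphi_1(\xi_1,\lambda)+\dots+\varphi_n(\xi_n,\lambda)$ of the resulting functions generate (10). $\square$

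**Remark 4.1.** In particular, $(i_3)$ holds if $X$ is separable, $\psi=0$, $\Phi$ is $C^\infty$, $\partial_x^2\Phi:X\to X^*$ is Fredholm at critical points, and BPS are precompact. Theorem 4.3 then gives critical points for an open dense set of parameters of full measure. The sums in (10) also allow BPS that split into finitely many critical points.

The following example shows that smoothness cannot be replaced by Lipschitz continuity, and that $(j_2')$ is optimal. It adapts the classical construction of a monotone function with infinite derivative on a prescribed null set.

**Example 4.1.** *Let $E\subset\Lambda=\,]2,3[$ be any null set. There is a locally Lipschitz family on $\mathbf R^2$, affine in $\lambda$ and satisfying $(H_f)$, $(i_1)$ with $\ell=1$, and $(i_2)$, whose only critical point for $\lambda\in E$ is an endpoint of the paths. If $E$ is compact, the family can be taken $C^\infty$.* In the Lipschitz case $E$ may be residual.

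Choose open sets $]1,4[\,=U_0\supseteq U_1\supseteq\dots\supseteq E$ with $|U_{n+1}\cap I|\le|I|/2$ for every component $I$ of $U_n$. For $n\ge1$ choose measurable $\phi_n$ with $\mathbf 1_{U_n}\le\phi_n\le\mathbf 1_{U_{n-1}}$. Choose also a bounded $\tau_n\ge0$ which vanishes outside $U_n$ and has the same integral as $\sum_{j>n}\phi_j$ on each component of $U_n$. The mean values on the components will do, since they are at most $2$. If $E$ is compact, take each $U_n$ to be a finite union of intervals with $\overline U_n\subset U_{n-1}$, and take $\phi_n,\tau_n$ smooth.

The functions
$$a_n(s):=-\int_1^s(\phi_1+\dots+\phi_n+\tau_n)$$
are Lipschitz and non-increasing, with values in $[-6,0]$. They satisfy
$$a_{n+1}=a_n\ \text{ outside }U_n,\qquad a_n',\,a_{n+1}'\le-n\ \text{ a.e. in }U_n. \tag{11}$$
Fix four $C^\infty$ functions on $\mathbf R$:

- $\pi$ is non-decreasing, equals $0$ near $]-\infty,0]$, and equals $1$ on $[1/2,+\infty[$;
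- $\theta$ satisfies $1\le\theta\le4$, $0\le\theta'\le1$, and $\theta(s)=s$ on $[2,3]$;
- $b$ vanishes on $]-\infty,0]$, satisfies $0<b'\le1$ on $]0,+\infty[$, and is unbounded;
- $w$ vanishes on $[1,+\infty[$, has $w'>0$ on $]-1,1[$ and $w'<0$ on $]-\infty,-1[$, and satisfies $w(-1)=-20$, $w(-\infty)=+\infty$.

Define
$$a(s,t):=a_1(s)+\sum_{n\ge1}\pi(t-n)\big(a_{n+1}(s)-a_n(s)\big),$$
$$f(s,t,\lambda):=(\theta(s)-\lambda)\,b(t)+a(s,t)+(s-5)^2+w(t).$$
Since $f+\lambda b$ is coercive, $(i_2)$ holds. Let $v_0=(5,-1)$ and $v_1=(1,t_1)$. For $t_1$ large, $f\le-20$ at both points for all $\lambda\in\Lambda$. Every path between them meets the boundary of $\{s<\lambda,\ t>1\}$, where $f\ge-8$. Hence $(i_1)$ holds.

Let $(s,t)$ be critical, and suppose first that $t<1$. If $s\le4$, then $\partial_sf\le-1/2$ almost everywhere near $(s,t)$, which is impossible. If $s>4$, then $\partial_tf=(\theta-\lambda)b'+w'$ vanishes only at $t=-1$, and there $\partial_sf=2(s-5)$. So $(s,t)=v_0$.

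Now suppose that $n\le t<n+1$ with $n\ge1$. Near this point $a$ is a convex combination of $a_n$ and $a_{n+1}$. If $s\in U_n$, then (11) gives $\partial_sf\le(n+1)-n-2=-1$ almost everywhere nearby, which is again impossible. If $s\notin U_n$, the continuous function $\partial_tf$ equals $(\theta(s)-\lambda)b'(t)$ at $(s,t)$. Thus $\lambda=s\notin U_n$, and so $\lambda\notin E$.

## 5. An application to elliptic equations

Consider the problem
$$-\Delta u+V(x)u=\lambda g(x,u),\qquad u>0\ \text{ in }\Omega,\qquad u\in H^1_0(\Omega), \tag{$P_\lambda$}$$
with $V\in L^\infty(\Omega)$, in either of two settings:

(A) $\Omega\subset\mathbf R^N$ is a bounded $C^2$ domain and $V\ge0$;

(B) $\Omega=\mathbf R^N$, $V$ and $g$ are $\mathbf Z^N$-periodic in $x$, and $\operatorname{ess\,inf}V>0$.

Let $g:\Omega\times\mathbf R\to\mathbf R$ be measurable in $x$ and satisfy:

$(g_1)$ *$g$ is $C^\infty$ in $t$, and $\partial_t^jg$ is bounded on $\Omega\times[-T,T]$ for all $j\ge0$ and $T>0$;*

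$(g_2)$ *$g(x,0)=\partial_tg(x,0)=0$;*

$(g_3)$ *$|g(x,t)|\le C(1+t^{p-1})$ for $t\ge0$, where $2<p<2^*$.*

Here $2^*=2N/(N-2)$ if $N\ge3$, and $2^*=+\infty$ otherwise. Set
$$\|u\|^2=\int_\Omega(|\nabla u|^2+Vu^2),\qquad G(x,t)=\int_0^tg(x,\tau)\,d\tau,\qquad J(u)=\int_\Omega G(x,u^+),$$
and $f(u,\lambda)=\frac12\|u\|^2-\lambda J(u)$. We assume that $J$ is positive somewhere, and put
$$\lambda_*:=\inf\Big\{\frac{\|u\|^2}{2J(u)}:\ J(u)>0\Big\}.$$
For instance, $\lambda_*=0$ if $G(x,t)/t^2\to+\infty$ as $t\to+\infty$, uniformly for $x$ in some ball.

**Theorem 5.1.** *Under these assumptions there is an open set $\Lambda_0$ of full measure in $]\lambda_*,+\infty[$ such that $(P_\mu)$ has a solution for every $\mu\in\Lambda_0$.*

*In case (A), let moreover $h$ be a Carathéodory function bounded on each $\Omega\times[-T,T]$, with no growth restriction. Then, for every $\mu\in\Lambda_0$ and all sufficiently small $|\nu|$, the equation*
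$$-\Delta u+Vu=\mu g(x,u^+)+\nu h(x,u) \tag{12}$$
*has a nontrivial solution in $H^1_0(\Omega)\cap L^\infty(\Omega)$.*

**Proof.** For every $\varepsilon>0$ the assumptions give
$$|g(x,t)|\le\varepsilon t+C_\varepsilon t^{p-1},\qquad t\ge0. \tag{13}$$
Hence $J$ is $C^1$ and Lipschitz on bounded sets, and $J(u)=o(\|u\|^2)$ at $0$. Conditions $(H_f)$ and $(i_2)$ follow. Fix $v$ with $J(v)>0$ and let $\Lambda=\,]\|v\|^2/(2J(v)),+\infty[$. For paths from $0$ to $v$, condition $(i_1)$ holds with $\beta_\lambda=0$.

A critical point is nonnegative, as one sees by testing with its negative part. It is bounded by subcritical elliptic regularity, and it is zero or positive by Harnack's inequality. By (13), for fixed $\lambda$ the nonzero critical points are bounded away from $0$ in norm.

*Splitting.* We claim that, given a BPS $\{u_n\}$ of $f(\cdot,\lambda)$, there are nonzero critical points $w_1,\dots,w_m$, with $m\ge0$, such that along a subsequence
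$$\|u_n\|^2\to\sum_i\|w_i\|^2,\qquad J(u_n)\to\sum_iJ(w_i). \tag{14}$$
In case (A), $J'$ is compact and a subsequence converges strongly.

In case (B) we use the profile decomposition of bounded sequences in $H^1(\mathbf R^N)$ [20, Chapter 3]. Along a subsequence, it provides at most countably many nonzero $w_i$ and points $y_n^i\in\mathbf Z^N$ such that
$$u_n(\cdot+y_n^i)\rightharpoonup w_i,\qquad|y_n^i-y_n^j|\to\infty\ \ (i\ne j),\qquad\sum_i\|w_i\|^2<\infty,$$
$$u_n-\sum_iw_i(\cdot-y_n^i)\to0\ \text{ in }L^p.$$
By periodicity and local compactness each $w_i$ is critical, so there are only finitely many.

Let $P(x,t)$ denote either $G(x,t^+)$ or $g(x,t^+)t$. By Rellich's theorem, the integral of $P(x,u_n)$ over $\{|x-y_n^i|<R\}$ tends to that of $P(x,w_i)$ over $\{|x|<R\}$. Outside these balls, the upper limit of the $L^p$ norm of $u_n$ is at most $\sum_i\|w_i\|_{L^p(|x|>R)}$. Using (13) and letting $n\to\infty$, $R\to\infty$ and $\varepsilon\to0$ in this order, we get
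$$\int P(x,u_n)\to\sum_i\int P(x,w_i).$$
Since $\|u_n\|^2=\lambda\int g(x,u_n^+)u_n+o(1)$ and $\|w_i\|^2=\lambda\int g(x,w_i)w_i$, this proves (14).

*Verification of $(i_3)$.* Fix $q>\max\{N,2\}$ and set
$$Y=H_0^1\cap W^{2,2}\cap W^{2,q},\qquad Y_1=L^2\cap L^q.$$
The operator $-\Delta+V:Y\to Y_1$ is an isomorphism. In case (A) this is standard. In case (B) it follows by a Neumann series, because $(M-\Delta)^{-1}$, with $M=\|V\|_\infty$, has norm at most $1/M$ on $L^2$ and on $L^q$. Critical points belong to $Y$, since they are bounded and satisfy $|g(x,u)|\le Cu$.

Define on $Y\times\Lambda$
$$\mathcal E(u,\lambda)=-\Delta u+Vu-\lambda g(x,u),\qquad\phi(u,\lambda)=\tfrac12\|u\|^2-\lambda\int_\Omega G(x,u).$$
As $Y$ embeds in $L^2\cap L^\infty$, both maps are $C^\infty$ by $(g_1)$ and $(g_2)$, and $\partial_u\phi=0$ wherever $\mathcal E=0$. The coefficient $\partial_tg(x,u)$ is bounded by $C|u|$, so in case (B) it vanishes at infinity. In both cases multiplication by it is compact from $Y$ to $Y_1$, and $\partial_u\mathcal E$ is Fredholm.

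Critical points of $f(\cdot,\lambda)$ are nonnegative. They are therefore zeros of $\mathcal E$, and at these points $\phi=f$ and $\partial_\lambda\phi=-J$. By (14), $\mathcal L_f$ is contained in the set (10), and Proposition 4.4 gives $(i_3)$.

*Conclusion.* Theorem 4.3 provides a BPS at a positive level for every $\mu$ in an open subset of $\Lambda$ of full measure. For such a sequence $m\ge1$ in (14), and $w_1$ solves $(P_\mu)$. We obtain $\Lambda_0$ as the union of these open sets along a minimizing sequence of functions $v$ for $\lambda_*$.

Finally, assume (A), let $\mu\in\Lambda_0$, and take $r,\delta,\alpha$ from $(j_2')$. By subcritical regularity there is $T>0$ such that $\|u\|_\infty\le T$ whenever $\|u\|\le r$ and $|-\Delta u+Vu-\mu g(x,u^+)|\le1$. Let $h_T$ be obtained from $h$ by truncating its second argument to $[-T,T]$, and put
$$k(u)=-\nu\int_\Omega\int_0^{u(x)}h_T(x,t)\,dt\,dx.$$
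For small $|\nu|$ we have $\|k\|_r\le\delta$ and $|\nu h_T|\le1$. By $(j_2')$ and compactness, $f(\cdot,\mu)+k$ has a critical point $u\in B_r$ at a level at least $\alpha>0$. Then $u\ne0$ and $\|u\|_\infty\le T$, so $u$ solves (12). $\square$

**Remark 5.1.** No sign or monotonicity condition is imposed on $g$, and no a priori bound on the solutions is assumed. Existence for every parameter is known under additional structure, such as the Ambrosetti–Rabinowitz condition [1,13] or monotonicity of $g(x,t)/t$ for large $t$ [21]. In the generality of Theorem 5.1, the earlier methods known to us give existence only for almost every parameter [3,4,22].

## References

[1] A. Ambrosetti, P.H. Rabinowitz, Dual variational methods in critical point theory and applications, J. Funct. Anal. 14 (1973) 349–381.

[2] M. Struwe, The existence of surfaces of constant mean curvature with free boundaries, Acta Math. 160 (1988) 19–64.

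[3] L. Jeanjean, On the existence of bounded Palais–Smale sequences and application to a Landesman–Lazer type problem set on $\mathbf R^N$, Proc. Roy. Soc. Edinburgh Sect. A 129 (1999) 787–809.

[4] L. Jeanjean, J.F. Toland, Bounded Palais–Smale mountain-pass sequences, C. R. Acad. Sci. Paris 327 (1998) 23–28.

[5] P.J. Rabier, Bounded Palais–Smale sequences for functionals with a mountain pass geometry, Arch. Math. 88 (2007) 143–152.

[6] P. Candito, R. Livrea, D. Motreanu, Bounded Palais–Smale sequences for non-differentiable functions, Nonlinear Anal. 74 (2011) 5446–5454.

[7] M. Squassina, On Struwe–Jeanjean–Toland monotonicity trick, arXiv:1010.5410.

[8] J. Byeon, N. Ikoma, A. Malchiodi, L. Mari, Compactness via monotonicity in nonsmooth critical point theory, with application to Born–Infeld type equations, arXiv:2406.14853.

[9] J. Borthwick, X. Chang, L. Jeanjean, N. Soave, Bounded Palais–Smale sequences with Morse type information for some constrained functionals, arXiv:2210.12626.

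[10] V.L. Ginzburg, The Hamiltonian Seifert conjecture: examples and open problems, arXiv:math/0004020.

[11] S. Smale, An infinite dimensional version of Sard's theorem, Amer. J. Math. 87 (1965) 861–866.

[12] A. Abbondandolo, L. Macarini, M. Mazzucchelli, G.P. Paternain, Infinitely many periodic orbits of exact magnetic flows on surfaces for almost every subcritical energy level, arXiv:1404.7641.

[13] V. Coti Zelati, P.H. Rabinowitz, Homoclinic type solutions for a semilinear elliptic PDE on $\mathbf R^n$, Comm. Pure Appl. Math. 45 (1992) 1217–1269.

[14] J. Byeon, L. Jeanjean, Standing waves for nonlinear Schrödinger equations with a general nonlinearity, Arch. Ration. Mech. Anal. 185 (2007) 185–200.

[15] M. Degiovanni, M. Marzocchi, A critical point theory for nonsmooth functionals, Ann. Mat. Pura Appl. 167 (1994) 73–100.

[16] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

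[17] R.H. Martin, Differential equations on closed subsets of a Banach space, Trans. Amer. Math. Soc. 179 (1973) 399–414.

[18] S. Saks, Theory of the Integral, 2nd ed., Warsaw, 1937.

[19] H. Federer, Geometric Measure Theory, Springer-Verlag, New York, 1969.

[20] K. Tintarev, K.-H. Fieseler, Concentration Compactness: Functional-Analytic Grounds and Applications, Imperial College Press, London, 2007.

[21] O.H. Miyagaki, M.A.S. Souto, Superlinear problems without Ambrosetti and Rabinowitz growth condition, J. Differential Equations 245 (2008) 3628–3638.

[22] M. Schechter, W. Zou, Superlinear problems, Pacific J. Math. 214 (2004) 145–160.
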